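# The Critical Order of Deep Haar Scattering on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar scattering transforms are truncated to their low order coefficients, which are observed to carry most of the energy. We compute how many orders are needed for an arbitrary bounded signal on $d$ vertices, with arbitrary pairings. The answer is asymptotically $\alpha_*\log_2 d$, where $\alpha_*=0.1564\ldots$ solves $h(\alpha)=4\alpha$ for the binary entropy $h$. The worst-case energy beyond this order has an explicit Gaussian transition, attained by random decision trees. Learning the pairings by total variation minimization does not lower the critical order. A fixed set of $d^{0.6256\ldots+o(1)}$ coefficients approximates the scattering of every bounded signal, and no adaptive feature selection achieves a smaller exponent.

## 1 Introduction

The Haar scattering of Chen, Cheng and Mallat [3] represents a signal on a graph through sums and absolute differences, computed along a hierarchy of vertex pairings. The order of a coefficient is the number of differences in its computation. With $d=2^J$ vertices, most coefficients have an order close to $J/2$. The experiments of [3] discard all orders above $4$, which carry less than $1\%$ of the energy of their data, and [4] illustrates this decay on Gaussian white noise. We ask which orders can be discarded if we only know a bound on the signal amplitude. This is a natural question on an unknown graph, where a signal need not be regular along the pairings.

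Energy decay has mostly been studied for the convolutional scattering of [9]. For suitable wavelets, the number of useful orders is at most proportional to the logarithm of the signal bandwidth [13, 14]. The residual energy tends to zero for every Parseval filter bank with a low-pass channel [6], but without regularity it may do so arbitrarily slowly [5]. For spectral wavelets on a graph, the general decay factor is $1-2/d$ per order [15]. We know of no earlier result giving the sharp number of orders, or a nontrivial exponent for the number of coefficients, for bounded signals.

Section 2 shows that the Haar scattering of bounded signals has a critical order $\alpha_*J$, and computes the limit of the worst-case residual energy in a window of size $\sqrt J$ around it. It also gives the maximum energy at every order, up to a factor polynomial in $J$. Upper bounds come from a soft thresholding inequality, which compares the network with a sequence of coin tosses. Lower bounds come from decision trees whose leaves form a random code.

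Section 3 considers the two learning stages of [3]. Unsupervised pair matching does not reduce the critical order, even with unlimited training data. Keeping the low orders is an asymptotically optimal feature selection in the worst case, even among selections adapted to each signal. All proofs are in the appendices.

## 2 Scattering Energy Across Orders

### 2.1 Amplitude Decay in a Deep Haar Network

We consider a network of depth $J$ on $d=2^J$ vertices. A hierarchy of pairings, or multiresolution approximation, is a binary tree whose leaves are the vertices. It identifies the vertex set with $\{0,1\}^J$, so that layer $j$ pairs sets which differ in the coordinate $u_j$. The results of this section thus hold for all multiresolutions.

We write a signal on $\{0,1\}^j$ as $x=[x_0,x_1]$, where $x_0$ and $x_1$ are its restrictions to $u_j=0$ and $u_j=1$. Its scattering $Sx$ is indexed by $\{0,1\}^j$. It is defined by $Sx=x$ if $j=0$, and otherwise by
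$$
Sx(q,0)=\frac{Sx_0(q)+Sx_1(q)}2,\qquad Sx(q,1)=\frac{|Sx_0(q)-Sx_1(q)|}2 . \tag{1}
$$
This is the transform of [3] divided by $2^j$. The order of $Sx(q)$ is the weight $|q|=\sum_i q_i$. Coefficients of positive order are nonnegative.

Signal norms are normalized by $\|x\|_p^p=d^{-1}\sum_u|x(u)|^p$. The energy at order $m$ is
$$
W_m(x)=\sum_{|q|=m}Sx(q)^2,\qquad\text{and (1) gives}\qquad \sum_{m=0}^J W_m(x)=\|x\|_2^2 .
$$
If $d>2^J$, one averages energies over the blocks of size $2^J$, and the three theorems of this section are unchanged.

Without the absolute value, (1) is the Walsh transform, and a bound on the amplitude implies no decay. The signal $(-1)^{u_1+\dots+u_J}$ then has all its energy at order $J$. For even $J$, the signal $(-1)^{u_1u_2+\dots+u_{J-1}u_J}$ spreads it equally over all $d$ coefficients.

With the absolute value, raising the order costs amplitude. Pairing a positive value with $0$ halves the amplitude, and sends only half of the energy to the next order. The next theorem shows that no configuration is more efficient. We denote by $B_k$ the number of heads among the first $k$ tosses of a fair coin, and write $s_+=\max(s,0)$.

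**Theorem 2.1.** *Let $\tau_1,\dots,\tau_J\in[0,\infty]$ and $T=\min_{0\le k<J}2^k\,\tau_{1+B_k}$. For any real signal $x$,*
$$
\sum_{q\ne0}\big(Sx(q)-\tau_{|q|}\big)_+^2\ \le\ \frac1d\sum_u\mathbb E\,\big(|x(u)|-T\big)_+^2 .
$$

Appendix A proves this with a potential which decreases across layers, following Burkholder's method for martingale inequalities [2]. Its two-point inequality is related to the refined Jensen inequalities of [1].

### 2.2 Critical Order of Bounded Signals

Logarithms are in base $2$, and $h(a)=-a\log a-(1-a)\log(1-a)$. It takes about $2m$ tosses to obtain $m$ heads. Theorem 2.1 thus suggests that the energy of order $m$ is mostly carried by amplitudes below about $4^{-m}$. There are enough such coefficients only if $\binom Jm16^{-m}\ge1$.

The function $g(a)=4a-h(a)$ is strictly convex, with $g(0)=0$ and $g(1/8)<0<g(1/2)$. It has a unique positive zero $\alpha_*$, and $0<h'(\alpha_*)<4$. We set
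$$
\alpha_*\approx0.15642,\qquad c=\frac{h'(\alpha_*)}4\approx0.608,\qquad \sigma=\frac{\sqrt{\alpha_*/2}}{1-c}\approx0.713 .
$$
Let $\overline\Phi(t)$ be the probability that a standard Gaussian variable exceeds $t$. The following theorem is our main result.

**Theorem 2.2.** *For any $2<p\le\infty$ and $t\in\mathbb R$,*
$$
\lim_{J\to\infty}\ \max_{\|x\|_p\le1}\ \sum_{m\ge\alpha_*J+t\sqrt J}W_m(x)=\overline\Phi(t/\sigma).
$$
*The limit is the same if the maximum is restricted to signals with values $\pm1$.*

The proof is in Appendix C. The lower bound uses the random decision trees of Appendix B. Each leaf of such a tree is reached by reading a set of $k$ coordinates. Taken alone, it produces coefficients equal to $2^{-k}$, indexed by all subsets of this set and hence of typical order $k/2$. Leaves do not interfere as long as a random subset identifies the leaf from which it came. This is a decoding problem, which we solve with Shannon's random coding idea [11]. The $2^k$ leaves need $4^k$ indices, and such indices are available up to $k\approx2\alpha_*J$.

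The same two arguments match at all orders, and for all ratios between energy and peak amplitude.

**Theorem 2.3.** *For $1\le m\le J$ and $0<\rho\le1$, let*
$$
\Gamma=\max_{m\le k\le J}\ \min\left\{\binom Jm4^{-k},\ \rho\binom km2^{-k}\right\}.
$$
*Then*
$$
\frac{\Gamma}{16\,(J+1)^7}\ \le\ \max\big\{W_m(x):\ \|x\|_\infty\le1,\ \|x\|_2^2\le\rho\big\}\ \le\ 12\,J\,\Gamma .
$$

Appendix D gives the proof. Suppose that $m/J\to\alpha$ and $\rho=d^{-\beta}$ with $0\le\beta\le1$. The factor $\binom km2^{-k}$ is exponentially small in $J$ unless $k=2m+o(J)$. Hence $\Gamma/\rho$ decays like a power of $d$ exactly when $\alpha$ exceeds the solution of
$$
4a-h(a)=\beta,\qquad \alpha_*\le a\le1/2 .
$$
The critical order thus increases from $\alpha_*J$ for signals of constant amplitude to $J/2$ for a Dirac.

## 3 Learning

### 3.1 Unsupervised Pair Matching

When the graph is unknown, [3] learns the multiresolution from examples $x_i$, one layer at a time. The vertex sets of the current layer are grouped into pairs $(A,A')$ which minimize
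$$
\sum_i\ \sum_{(A,A')}\ \sum_q\big|S(x_i|_A)(q)-S(x_i|_{A'})(q)\big| . \tag{2}
$$
This criterion minimizes the sum of the coefficients whose order increases. One could therefore expect it to avoid the extremal configurations of Theorem 2.2. The next theorem shows that it does not.

**Theorem 3.1.** *Let $0<\alpha<\alpha_*$. For all large $J$ there is a random signal $X$ on $\{0,1\}^J$, with values $\pm1$, which has the following properties.*

1. *If the $x_i$ are independent copies of $X$ then almost surely, for all sufficiently large training sizes, minimizing (2) returns the multiresolution of (1).*
2. *For every $\epsilon>0$, $\ \mathbb E\sum_{|m-\alpha J|\le\epsilon J}W_m(X)\to1$ as $J\to\infty$.*

The process is defined in Appendix E. Apart from its finest scales, it is generated by a simple rule. The two halves of each vertex set carry independent signals with probability close to $2\alpha$, and identical signals otherwise.

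### 3.2 Feature Selection

The classifier of [3] operates on a selected subset of scattering coefficients. We measure the quality of a selection by the energy that it discards. Let $K_J(\epsilon)$ be the smallest $K$ such that, for every $x$ with $\|x\|_\infty\le1$, some set $\Lambda_x$ of $K$ indices satisfies $\sum_{q\notin\Lambda_x}Sx(q)^2\le\epsilon$.

**Theorem 3.2.** *For any $0<\epsilon<1$,*
$$
\log K_J(\epsilon)=4\alpha_*J+4c\,\sigma\,\overline\Phi^{-1}(\epsilon)\sqrt J+o(\sqrt J).
$$
*The same expansion is achieved by keeping all coefficients below an order which does not depend on $x$.*

This theorem is derived in Appendix F. The absolute values thus reduce the number of significant coefficients from a constant fraction of $d$ to $d^{4\alpha_*+o(1)}$, with no regularity assumption.

## 4 Conclusion

The Haar scattering of bounded signals on $d$ vertices has a critical order $\alpha_*\log_2d$ and an effective number of coefficients $d^{4\alpha_*+o(1)}$. Both result from a balance between the amplitude lost at each difference and the number of indices available at each order. They do not depend on the graph, and learning the pairings does not lower the critical order.

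These are worst-case results at large depths, which do not account for the $1\%$ residual measured in [3] on small images. Theorem 3.2 concerns selections of coefficients. Whether a projection on an arbitrary fixed subspace can achieve a smaller exponent is left open.

# Appendix

## A Proof of Theorem 2.1

Let $\phi_\tau(s)=(s-\tau)_+^2$, with $\phi_\infty=0$. Since $\phi_\tau'$ is convex, $\frac12\big(\phi_\tau(w+v)+\phi_\tau(w-v)\big)-\phi_\tau(w)$ is nondecreasing in $w$. Comparing with its value at $w=v$ gives, for $0\le v\le w$,
$$
\tfrac12\big(\phi_\tau(w+v)+\phi_\tau(w-v)\big)\ \ge\ \phi_\tau(w)-\phi_\tau(v)+2\phi_{\tau/2}(v). \tag{A.1}
$$
For $1\le m\le j\le J$ we define
$$
T_{j,m}=\min_{0\le k\le J-j}2^k\tau_{m+B_k},\qquad F_{j,m}=\mathbb E\,\phi_{T_{j,m}},
$$
and we set $F_{j,0}=F_{1,1}=\mathbb E\,\phi_T$ for $0\le j\le J$. We claim that if $0\le m\le j<J$ then
$$
F_{j+1,m}\Big(\frac{|a+a'|}2\Big)+F_{j+1,m+1}\Big(\frac{|a-a'|}2\Big)\le\frac{F_{j,m}(|a|)+F_{j,m}(|a'|)}2, \tag{A.2}
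$$
for all real $a,a'$ if $m=0$, and for all $a,a'\ge0$ if $m\ge1$.

Suppose that $m\ge1$, and let $w=(a+a')/2$ and $v=|a-a'|/2$, so that $v\le w$. Dropping the term $k=0$ from $T_{j,m}$ and conditioning on the first toss gives
$$
2\,\mathbb E\,\phi_{T_{j,m}/2}\ge F_{j+1,m}+F_{j+1,m+1}.
$$
By (A.1), the right side of (A.2) is therefore at least
$$
F_{j,m}(w)-F_{j,m}(v)+F_{j+1,m}(v)+F_{j+1,m+1}(v).
$$
Now $T_{j,m}\le T_{j+1,m}$, and $\phi_\tau-\phi_{\tau'}$ is nondecreasing if $\tau\le\tau'$. Hence $F_{j,m}(w)-F_{j,m}(v)\ge F_{j+1,m}(w)-F_{j+1,m}(v)$, which proves (A.2).

If $m=0$, let $w$ and $v$ be the larger and the smaller of $|a+a'|/2$ and $|a-a'|/2$. Then $\{|a|,|a'|\}=\{w+v,w-v\}$. Since $\phi_{\tau/2}\ge\phi_\tau$, (A.1) bounds the right side of (A.2) from below by $F_{1,1}(w)+F_{1,1}(v)$. This proves (A.2), because $F_{j+1,0}=F_{1,1}\ge F_{j+1,1}$.

Let $P_j$ be the average of $\sum_qF_{j,|q|}(|Sy(q)|)$ over the restrictions $y$ of $x$ obtained by fixing $u_{j+1},\dots,u_J$. Equations (1) and (A.2) give $P_{j+1}\le P_j$. The right side of the theorem is $P_0$, and its left side is at most $P_J$. ∎

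## B Haar Scattering of Random Decision Trees

A probability distribution $\pi$ on words $b\in\{0,1\}^n$ defines a random tree, with its root at level $n$ and its leaves at level $0$. A node at level $j\ge1$ inherits $(b_{j+1},\dots,b_n)$ from its ancestors. It draws $b_j$ from $\pi(b_j\mid b_{j+1},\dots,b_n)$, with independent randomness at each node. It has two children if $b_j=1$ and one child otherwise. Each leaf thus has a word $b$.

The leaves receive independent values, equal to $1$ with probability $\nu$ and to $0$ otherwise. A node carries the signal $[y_0,y_1]$ if its two children carry $y_0$ and $y_1$. It carries $[y,y]$ if its only child carries $y$. The root carries a signal $Y$ on $\{0,1\}^n$, with $\mathbb E\|Y\|_2^2=\nu$.

We study $SY$ along a distinguished path, as in the spine method for branching processes [8]. We descend from the root to a leaf $\gamma$, with a fair choice at each branching. Its word $b$ has distribution $\pi$. We then draw $q$ uniformly among the words such that $q_j\le b_j$ for all $j$.

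Write $k_j=b_1+\dots+b_j$. Let $Y_j$ be the signal carried by the sibling of the level $j$ node of this path, with $Y_j=0$ if there is no sibling. The interference along the path is
$$
I=\sum_{j=0}^{n-1}2^{k_j}\,SY_j(q_1,\dots,q_j).
$$

**Lemma B.1.** *For any $\Lambda\subset\{0,1\}^n$ and $0\le\delta<1/2$,*
$$
\mathbb E\sum_{q'\in\Lambda}SY(q')^2\ \ge\ (1-\delta)^2\,\nu\ \mathbb P(q\in\Lambda,\ I\le\delta).
$$
*If $\delta=0$ and $\pi$ is supported on words of weight $k$, the sum may be restricted to coefficients equal to $2^{-k}$.*

*Proof.* Fix the tree and its leaf values. Call $(\gamma,q)$ good if $\gamma$ has value $1$ and $I\le\delta$. For a good pair, let $z_j$ be $2^{k_j}$ times the scattering coefficient of index $(q_1,\dots,q_j)$ at the level $j$ node of the path. Then $z_0=1$. If $b_{j+1}=0$ then $q_{j+1}=0$ and $z_{j+1}=z_j$. Otherwise
$$
z_{j+1}=\big|z_j\pm2^{k_j}SY_j(q_1,\dots,q_j)\big| .
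$$
Hence $|z_j-1|\le\delta$ for all $j$, and in particular $|2^{k_n}SY(q)-1|\le\delta$.

Moreover $z_j>1/2>2^{k_j}SY_j(q_1,\dots,q_j)$. At each branching the path thus goes to the child whose coefficient is strictly larger. It follows that each $q$ belongs to at most one good pair.

Given the tree, a pair $(\gamma,q)$ is drawn with probability $4^{-k_n}$. For a good pair this is at most $(1-\delta)^{-2}SY(q)^2$. We sum over good pairs with $q\in\Lambda$ and take expectations. Both claims follow, since the value of $\gamma$ is independent of $(q,I)$. ∎

For an interval $A$ of levels, let $k(A)=\sum_{j\in A}b_j$ and $m(A)=\sum_{j\in A}q_j$, and define
$$
N(A)=2^{k(A)}\binom{k(A)}{m(A)}\Big/\binom{|A|}{m(A)} .
$$

**Lemma B.2.** *Divide $\{1,\dots,n\}$ into consecutive blocks, and let $\pi$ be uniform over the words having a prescribed weight in each block. Let $N_j$ be the product of the $N(A)$, where $A$ ranges over the nonempty intersections of $[1,j]$ with the blocks. Then*
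$$
\mathbb P(I\ne0\mid b,q)\le\nu\sum_{j=0}^{n-1}N_j .
$$

*Proof.* Suppose that a node of level $j$ has a nonzero coefficient of index $(q_1,\dots,q_j)$. Then one of its leaves has value $1$ and a word $b'$ with $b'_i\ge q_i$ for all $i\le j$. This follows from (1) by induction, since $S[y,y](\cdot,1)=0$.

We count such leaves below the sibling of level $j$, given $(b,q)$. They share $b_{j+1},\dots,b_n$ with $\gamma$, so their words have weight $k(A)$ in each of the intervals $A$. There are thus $2^{k_j}$ leaves, and the word of a uniformly chosen one is uniform under these constraints. On $A$, it dominates $q$ with probability
$$
\binom{|A|-m(A)}{k(A)-m(A)}\Big/\binom{|A|}{k(A)}=\binom{k(A)}{m(A)}\Big/\binom{|A|}{m(A)} .
$$
The expected count is therefore $\nu N_j$, and a union bound finishes the proof. ∎

We obtain signals with values $\pm1$ through a variant of the address function [10]. Let $J=M+n$. Each leaf independently receives a label $i\in\{1,\dots,M\}$ with probability $\nu_i$, and a fair sign. It now carries the signal $\pm(-1)^{u_i}$ on $\{0,1\}^M$. The root then carries a signal $X$ on $\{0,1\}^J$, with values $\pm1$.

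Let $e_i$ be the $i$-th unit word. The scattering of $\pm(-1)^{u_i}$ equals $1$ at $e_i$ and $0$ elsewhere. Consequently
$$
SX(e_i,q)=SY^{(i)}(q), \tag{B.1}
$$
where $Y^{(i)}$ is obtained by giving the value $1$ to the leaves of label $i$ and $0$ to the others. Both lemmas apply to $Y^{(i)}$ with $\nu=\nu_i$.

## C Proof of Theorem 2.2

We use the standard estimates
$$
\frac{2^{\ell h(m/\ell)}}{\ell+1}\le\binom\ell m\le2^{\ell h(m/\ell)} . \tag{C.1}
$$
Let $\mu=\alpha_*J+t\sqrt J$ and $L(m)=4\alpha_*J+4c\,(m-\alpha_*J)$. The line $L$ is tangent at $\alpha_*J$ to the concave function $Jh(m/J)$, so $\binom Jm\le2^{L(m)}$.

**Upper bound.** The unit balls decrease with $p$, so we may suppose that $p<\infty$. We apply Theorem 2.1 with $\tau_m=J^{-1}2^{-L(m)/2}$ for $m\ge\mu$, and $\tau_m=\infty$ otherwise. Then $\sum_{|q|\ge\mu}\tau_{|q|}^2\le1/J$.

If $\|x\|_p\le1$ then $\|x\|_2\le1$, and the values $|x(u)|>J$ contribute at most $J^{2-p}$ to $\|x\|_2^2$. The triangle inequality gives
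$$
\Big(\sum_{m\ge\mu}W_m(x)\Big)^{1/2}\le J^{-1/2}+\big(\mathbb P(T<J)+J^{2-p}\big)^{1/2}.
$$
If $T<J$, there is a $k<J$ for which $m=1+B_k$ satisfies $m\ge\mu$ and $k<L(m)/2+2\log J$. The centered walk $D_k=B_k-k/2$ then satisfies
$$
D_k>(1-c)(m-\alpha_*J)-1-\log J . \tag{C.2}
$$
By Kolmogorov's maximal inequality, $\max_{k\le J}|D_k|\le J^{2/3}$ with probability $1-o(1)$. On this event, (C.2) and $m\ge\mu$ force $m=\alpha_*J+O(J^{2/3})$. Hence $k=2(m-1-D_k)$ is within $O(J^{2/3})$ of $k^*=\lfloor2\alpha_*J\rfloor$.

A second use of the maximal inequality shows that, with probability $1-o(1)$, $|D_k-D_{k^*}|\le J^{2/5}$ for all such $k$. Therefore
$$
\mathbb P(T<J)\le\mathbb P\big(D_{k^*}\ge(1-c)\,t\sqrt J-O(J^{2/5})\big)+o(1).
$$
The variance of $D_{k^*}$ is $k^*/4\sim\alpha_*J/2$. By the central limit theorem, the right side tends to $\overline\Phi(t/\sigma)$.

**Lower bound.** It follows from the next proposition by letting $\eta$ tend to $0$.

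**Proposition C.1.** *Let $t\in\mathbb R$, $\eta>0$ and $k=\lfloor2\alpha_*J+2(ct-\eta)\sqrt J\rfloor$. There is a signal with values $\pm1$ for which the coefficients that equal $2^{-k}$ and have order at least $\mu$ carry an energy of at least*
$$
\overline\Phi\big(t/\sigma+\eta\sqrt{2/\alpha_*}\big)-o(1).
$$

*Proof.* We use the signal $X$ of Appendix B, with $M=\lfloor J^{1/3}\rfloor$ and $\nu_i=1/M$. The distribution $\pi$ is that of Lemma B.2, with three blocks. Starting from level $1$, their lengths $\ell_i$ and weights $\kappa_i$ are
$$
\begin{aligned}
\ell_1&=4\lfloor J^{2/5}\rfloor, & \kappa_1&=\ell_1/4,\\
\ell_2&=\lfloor J/2\rfloor, & \kappa_2&=\lfloor2(\alpha_*-J^{-1/3})\ell_2\rfloor,\\
\ell_3&=n-\ell_1-\ell_2, & \kappa_3&=k-\kappa_1-\kappa_2 .
\end{aligned}
$$
The mean of $q_j$ in block $i$ is $a_i=\kappa_i/(2\ell_i)$, and
$$
a_1=\tfrac18,\qquad a_2=\alpha_*-J^{-1/3}+O(J^{-1}),\qquad a_3=\alpha_*+J^{-1/3}+O(J^{-1/2}).
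$$
The weight $|q|$ has the distribution of $B_k$, so $\mathbb P(|q|\ge\mu)$ tends to $\overline\Phi(t/\sigma+\eta\sqrt{2/\alpha_*})$.

We shall prove that, outside an event of probability $o(1)$,
$$
|q|\ge\mu\quad\Longrightarrow\quad\sum_{j<n}N_j\le\sqrt M+O(1). \tag{C.3}
$$
Lemma B.2 then gives $\mathbb P(|q|\ge\mu,\ I=0)\ge\mathbb P(|q|\ge\mu)-o(1)$ for each label. Summing Lemma B.1 over the labels and using (B.1) proves the energy bound in expectation, and hence for some realization of $X$.

*Deviations.* Hoeffding's inequality [7] applies to a sum of $\ell$ draws, with or without replacement, from a population in $[0,1]$. It bounds the probability of a deviation larger than $s$ from the mean by $2e^{-2s^2/\ell}$. We apply it to $k(A)$, and then to $m(A)$ given $b$. For any interval $A$ in block $i$,
$$
\big|k(A)-2a_i|A|\big|\le s\quad\text{and}\quad\big|m(A)-a_i|A|\big|\le s \tag{C.4}
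$$
hold with probability at least $1-4e^{-s^2/(2|A|)}$. Moreover, (C.1) and $\binom{k(A)}{m(A)}\le2^{k(A)}$ give
$$
\log N(A)\le2k(A)-|A|\,h\big(m(A)/|A|\big)+\log(|A|+1). \tag{C.5}
$$

*First block.* Since $g(1/8)<0$, we can fix $0<\epsilon<1/8$ so that $\epsilon'=h(1/8-\epsilon)-2(1/4+\epsilon)>0$. Let $j_0=\lfloor\frac12\log M\rfloor$. With probability $1-o(1)$, (C.4) holds with $A=[1,j]$ and $s=\epsilon j$, for all $j_0\le j\le\ell_1$. For these $j$, (C.5) gives $N_j\le(j+1)2^{-\epsilon'j}$. For $j<j_0$ we use $N_j\le2^j$. Hence $\sum_{j\le\ell_1}N_j\le\sqrt M+O(1)$.

*Linearization.* With probability $1-o(1)$, (C.4) also holds with $s=\sqrt{|A|}\log J$ for all intervals contained in a block. We work on this event. For an interval $A$ in block $i$, let
$$
Z(A)=2k(A)-|A|\,h(a_i)-h'(a_i)\big(m(A)-a_i|A|\big),
$$
and extend $Z$ additively to all intervals. Uniformly for $1/8\le a\le1/2$ and $0\le z\le1$,
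$$
h(z)=h(a)+h'(a)(z-a)+O\big((z-a)^2\big). \tag{C.6}
$$
It follows from (C.4), (C.5) and (C.6) that
$$
\log N_j\le Z([1,j])+O(\log^2J). \tag{C.7}
$$
Within block $i$, (C.4) gives $Z(A)=g(a_i)|A|+O(\sqrt{|A|}\log J)$. Since $g'(\alpha_*)>0$, both $-g(a_2)$ and $g(a_3)$ are positive and of order $J^{-1/3}$. Optimizing over $|A|$, we find constants $C_1,C_2>0$ such that, for large $J$,
$$
\begin{aligned}
Z([1,\ell_1])&\le-C_1J^{2/5},\\
Z(A)&\le C_2J^{1/3}\log^2J&&\text{for all $A$ in block 2},\\
Z(A)&\ge-C_2J^{1/3}\log^2J&&\text{for all $A$ in block 3}.
\end{aligned} \tag{C.8}
$$

*Second block.* The first two lines of (C.8), with (C.7), give $\log N_j\le-C_1J^{2/5}/2$ for large $J$.

*Third block.* Each block contributes to $Z([1,n])$ a tangent to $h$ at $a_i$, which we replace by the tangent at $\alpha_*$. By (C.6), the error is $O(J^{1/3})$ in blocks 2 and 3. The first block and the replacement of $n$ by $J$ contribute $O(J^{2/5})$. If $|q|\ge\mu$, we obtain
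$$
Z([1,n])=2k-L(|q|)+O(J^{2/5})\le-4\eta\sqrt J+O(J^{2/5}).
$$
For $j$ in block 3, write $Z([1,j])=Z([1,n])-Z([j+1,n])$. The last line of (C.8), with (C.7), gives $\log N_j\le-\eta\sqrt J$ for large $J$.

The last two blocks thus contribute $o(1)$ to $\sum_jN_j$, which proves (C.3). ∎

## D Proof of Theorem 2.3

**Upper bound.** We apply Theorem 2.1 with $\tau_m^2=4\Gamma/\binom Jm$, all other thresholds being infinite. Since $\|x\|_\infty\le1$, its right side is at most $\rho\,\mathbb P(T<1)$.

If $T<1$, there is a $k\in[m,J]$ with $B_{k-1}=m-1$ and $2^{k-1}\tau_m<1$. The last condition means that $\binom Jm4^{-k}>\Gamma$. By definition of $\Gamma$, it implies that $\rho\binom km2^{-k}\le\Gamma$. Since $\mathbb P(B_{k-1}=m-1)\le2\binom km2^{-k}$, a union bound gives $\rho\,\mathbb P(T<1)\le2J\Gamma$. By the triangle inequality,
$$
W_m(x)\le\big(2+\sqrt{2J}\big)^2\,\Gamma\le12J\,\Gamma .
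$$

**Lower bound.** Let $k$ attain the maximum in $\Gamma$. We use the signal $Y$ of Appendix B, with $n=J$ and a single block of weight $k$. We set
$$
N=2^k\binom km\Big/\binom Jm,\qquad \nu=\frac{\min(\rho,1/N)}{2(J+1)^6}.
$$
The event $|q|=m$ has probability $\binom km2^{-k}$, and we condition on it. The sequence $(b_j,q_j)_j$ is then exchangeable. Let $a=m/J$, $r=m/k$ and $m_j=q_1+\dots+q_j$. With the convention $0^0=1$, define
$$
\Pi_j=\frac{2^{k_j}\,a^{m_j}(1-a)^{j-m_j}}{r^{m_j}(1-r)^{k_j-m_j}} .
$$
The increments of $\log\Pi_j$ are a fixed function of $(b_j,q_j)$, and (C.1) gives $\Pi_J\le(J+1)N$.

We use the cyclic shift argument of [12]. If the sequence is shifted so as to start just after a maximum of $\log\Pi_j-\frac jJ\log\Pi_J$, then $\Pi_j\le\Pi_J^{j/J}$ for all $j$. By exchangeability, with probability at least $1/J$,
$$
\Pi_j\le(J+1)\max(1,N)\quad\text{for all } j. \tag{D.1}
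$$

If the $q_j$ were independent Bernoulli variables of mean $a$, the inequality
$$
\binom j{m_j}a^{m_j}(1-a)^{j-m_j}\ge(J+1)^{-4} \tag{D.2}
$$
would fail with probability at most $(j+1)(J+1)^{-4}$. Our word $q$ is such a sequence conditioned on $|q|=m$, an event of probability at least $1/(J+1)$ by (C.1). Summing over $j<J$ shows that (D.2) fails for some $j$ with probability at most $1/(2J)$.

With probability at least $1/(2J)$, both (D.1) and (D.2) hold for all $j<J$. Since $\binom{k_j}{m_j}r^{m_j}(1-r)^{k_j-m_j}\le1$, we then have $N_j\le(J+1)^4\Pi_j$, and hence $\nu\sum_jN_j\le1/2$. Lemmas B.1 and B.2 give
$$
\mathbb E\,W_m(Y)\ge\frac{\nu}{4J}\binom km2^{-k}\ge\frac{\Gamma}{8(J+1)^7}.
$$
Let $R=1+\|Y\|_2^2/\rho$. Since $\mathbb E R\le2$, some realization satisfies $W_m(Y)\ge R\,\Gamma/(16(J+1)^7)$. The signal $x=Y/\sqrt R$ satisfies both norm constraints and has the required energy. ∎

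## E Proof of Theorem 3.1

We use the signal $X$ of Appendix B, with $M=\lfloor\sqrt J\rfloor$ and $\nu_i=2i/(M(M+1))\le2/M$. Under $\pi$, the $b_j$ are now independent, with means $\theta_j=2\alpha j/(j+1)$. Both $\nu_i$ and $\theta_j$ are strictly increasing.

**Learned pairings.** Suppose that the first $j$ layers are those of (1). The current vertex sets are indexed by $w=(u_{j+1},\dots,u_J)$. Let $X_w$ be the corresponding restriction of $X$, and
$$
C(w,w')=\mathbb E\sum_q|SX_w(q)-SX_{w'}(q)| .
$$
We claim that, among pairs $w\ne w'$, this cost is minimal exactly when $w$ and $w'$ differ only in the coordinate $j+1$.

The distribution of $X_w$ does not depend on $w$. Let $\Delta$ be the expected $\ell^1$ distance between the scatterings of two independent copies. Let $H$ be the set of $i\ge1$ such that $w$ and $w'$ differ in the coordinate $M+i$. When $w$ and $w'$ are followed down the tree, their paths separate with probability
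$$
p_H=1-\prod_{i\in H}(1-\theta_i).
$$
Given that they separate, $X_w$ and $X_{w'}$ are two independent copies.

If $j\ge M$, paths which do not separate give $X_w=X_{w'}$, so $C(w,w')=p_H\Delta$. We have $\Delta>0$, because with positive probability all leaves of one copy have label $1$ and all leaves of the other have label $2$. Since $\theta_i$ is strictly increasing, $p_H$ is minimal only for $H=\{j+1-M\}$.

If $j<M$, then $X_w$ comes from a single leaf, of label $i$. Its scattering is the indicator of $e_i$ if $i\le j$. If $i>j$, it is the indicator of the index $0$ multiplied by $\pm(-1)^{u_i}$. When $H$ is empty, it follows that
$$
C(w,w')=2\sum_{j<i\le M,\ w_i\ne w'_i}\nu_i .
$$
This is minimal only when $j+1$ is the sole differing coordinate, and the minimum is at most $4/M$. For $M\ge3$, no value of $SX_w$ has probability above $1/2$, and distinct values are at distance $2$, so $\Delta\ge1$. When $H$ is not empty, we thus have $C(w,w')\ge\theta_1=\alpha$, which exceeds $4/M$ for large $J$. The claim is proved.

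At each layer, the pairing of (1) is therefore the unique minimizer of the expected cost. There are finitely many layers and pairings, so the first property follows from the strong law of large numbers.

**Energy.** Along the distinguished path, the pairs $(b_j,q_j)$ are independent and $q_j$ has mean $\theta_j/2$. Their distributions do not depend on $J$, so we extend them to an infinite sequence. Let $Q_j$ be the probability of the observed word $(q_1,\dots,q_j)$. By the strong law for uniformly bounded independent variables, almost surely
$$
\frac1j\sum_{l\le j}q_l\to\alpha,\qquad\frac1j\log\big(4^{k_j}Q_j\big)\to4\alpha-h(\alpha)<0 .
$$
Hence $U=\sum_{j\ge0}(j+1)^24^{k_j}Q_j$ is almost surely finite. For the signal $Y^{(i)}$, the Cauchy–Schwarz inequality gives $I^2\le UU'$, where
$$
U'=\sum_{j<n}\frac{SY_j(q_1,\dots,q_j)^2}{(j+1)^2\,Q_j}.
$$
Since $Y_j$ is independent of $(q_1,\dots,q_j)$, energy conservation gives
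$$
\mathbb E\,U'=\sum_{j<n}\frac{\mathbb E\|Y_j\|_2^2}{(j+1)^2}\le2\nu_i\le\frac4M .
$$
Thus $I\to0$ in probability, uniformly in the label $i$.

We apply Lemma B.1 with $\Lambda=\{q:\ |1+|q|-\alpha J|\le\epsilon J\}$, whose probability tends to $1$. Summing over the labels with (B.1) shows that the expected energy of $X$ at these orders is at least $(1-\delta)^2-o(1)$. Since $\delta>0$ is arbitrary and the total energy is $1$, the second property follows. ∎

## F Proof of Theorem 3.2

Let $t_\epsilon=\sigma\overline\Phi^{-1}(\epsilon)$. If $t>t_\epsilon$, Theorem 2.2 shows that, for large $J$, the orders $m\ge\mu=\alpha_*J+t\sqrt J$ carry an energy below $\epsilon$ whenever $\|x\|_\infty\le1$. The number of remaining coefficients is at most
$$
(J+1)\,2^{L(\mu)}=(J+1)\,2^{4\alpha_*J+4ct\sqrt J}.
$$

If $t<t_\epsilon$ and $\eta$ is small enough, there is an $\epsilon'>0$ such that, for large $J$, the signal of Proposition C.1 has an energy of at least $\epsilon+\epsilon'$ on coefficients equal to $2^{-k}$. Any selection with error at most $\epsilon$ must keep at least $\epsilon'4^k$ of them. Hence
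$$
\log K_J(\epsilon)\ge4\alpha_*J+4(ct-\eta)\sqrt J-O(1).
$$
Letting $\eta\to0$ and then $t\to t_\epsilon$ in the two bounds proves the theorem. ∎
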